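\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\V}{\mathcal V}
\newcommand{\SSS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fe}{F^{\rm e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
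\DeclareMathOperator{\hzn}{hzn}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}

\title{\bfseries Sharp subproblem tolerances for augmented Lagrangian methods in fully convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the subproblems of the classical augmented Lagrangian method must be solved on finite-dimensional, fully convex composite problems.
Let $\gamma_k$ be nondecreasing penalty weights and $\eps_k$ prescribed tolerances for the subproblem values.
The primal accumulation points are optimal on every feasible problem if and only if $\eps_k\to0$ and $\eps_k=O(\gamma_k/(\gamma_0+\dots+\gamma_k))$.
At constant penalty, this means $\eps_k=O(1/k)$.
Rockafellar's summability criterion is neither necessary nor sufficient, which settles a question of De~Marchi, Hoheisel, and Mehlitz.
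We also find the exact condition for problems with Lagrange multipliers; at constant penalty, it admits $\eps_k=O(1/\sqrt k)$.
Sufficiency follows from a stopping rule that involves no summability and yields convergence of residuals and objective values whenever the subproblems are bounded below, even if the problem is infeasible or has a duality gap.
Finally, at constant penalty, a slowly growing safeguard makes every null sequence of tolerances admissible on feasible problems.
Thus, safeguarding can strictly improve the guarantees in the convex case.

\medskip
\noindent\textbf{AMS MSC.} 49M37, 65K05, 90C25, 90C46.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our object of study is the \emph{fully convex composite problem}
\begin{equation}\tag{P}\label{eq:P}
	\operatorname*{minimize}_{x\in\R^n}\ \Phi(x)\coloneqq f(x)+g(c(x)),
\end{equation}
in which $f$ is smooth and convex, $g$ is proper, lower semicontinuous (lsc), and convex, and $c$ is smooth and convex with respect to an order induced by $g$, see Assumption~\ref{ass:P}.
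Smooth convex programs and semidefinite programs are of this form.
The augmented Lagrangian method (ALM) alternates between minimizing the augmented Lagrangian $\LL_{\mu_k}(\cdot,y^k)$ and updating the multiplier $y^k$.
The minimization is rarely exact, and one accepts any $x^k$ with
\begin{equation}\label{eq:gap}
	\LL_{\mu_k}(x^k,y^k)\le\inf\LL_{\mu_k}(\cdot,y^k)+\eps_k .
\end{equation}
Throughout, the penalty parameters $\mu_k>0$ are nonincreasing, and we write
\[
	\gamma_k\coloneqq\frac1{\mu_k},\qquad
	\Gamma_k\coloneqq\sum_{j=0}^k\gamma_j,\qquad
	E_k\coloneqq\sum_{j=0}^k\gamma_j\eps_j,\qquad \Gamma_{-1}\coloneqq E_{-1}\coloneqq0.
\]

Since the work of Rockafellar \cite{R73,R76}, the standard requirement on the tolerances has been
\begin{equation}\label{eq:Rock}
	\sum_{k=0}^\infty\sqrt{\eps_k/\mu_k}<\infty .
\end{equation}
It turns the dual sequence into a proximal point algorithm (PPA) with summable errors.
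In the \emph{regular} case, where a minimizer with a Lagrange multiplier exists, it follows that $\{y^k\}$ converges and that all accumulation points of $\{x^k\}$ are optimal.
For this case, it is known in various settings that the square root can be dropped \cite{Kiwiel,LLM}, and relative error criteria are available as well \cite{ES}.

Less is known in the \emph{irregular} case, where no multiplier exists.
The exact method can be analyzed with G\"uler's estimates for the PPA \cite{Guler}, see \cite{FS} for linear constraints.
Andrews, Carpentier, and Taylor \cite{ACT} treat inexact solves and possibly infeasible problems.
At constant penalty and in our notation, their standing error assumptions include $\eps_k=O(k^{-3})$ and $\sum_k k\sqrt{\eps_k}<\infty$.
De~Marchi, Hoheisel, and Mehlitz \cite{DHM} study \eqref{eq:P} under \eqref{eq:Rock} alone.
For irregular problems with a proper, lsc value function, they prove that a bounded primal sequence has \emph{at least one} optimal accumulation point.
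They leave open whether the objective values converge, which would make \emph{all} accumulation points optimal \cite[\S4.2]{DHM}.
They do obtain this stronger conclusion for an ALM with \emph{elastic safeguard}, which projects the multipliers onto a set that grows whenever $\mu_k$ is reduced; see also \cite{BDM}.
Safeguards are known to be useful for nonconvex formulations \cite{BM,KS}, while on convex problems they are usually viewed as a restriction.

\paragraph*{Contributions}
First, we give a \emph{stopping rule without summability}.
Theorem~\ref{thm:main} shows that the classical ALM is asymptotically minimizing as soon as
\begin{equation}\label{eq:rule}
	\eps_k\to0\qquad\text{and}\qquad\sup_k\ \mu_k\eps_k\min\{\norm{y^k}^2,\Gamma_k\}<\infty .
\end{equation}
That is, the residuals converge to the least constraint violation, and the objective values converge to the closed value function at that violation.
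Apart from Assumption~\ref{ass:P}, we only need the subproblems to be bounded below.
The proof rests on an estimate of the last residual by the average residual, in which the error of a past iteration is discounted by the squared time elapsed since.

Second, we \emph{characterize the admissible schedules} $\{(\mu_k,\eps_k)\}$ fixed in advance, see Table~\ref{tab:summary}.
Its third and fourth rows are the main results; sufficiency in the last row is essentially known \cite{Kiwiel,LLM}.
Necessity is proved with problems in at most three variables.
As a consequence, the question from \cite{DHM} has a negative answer: under \eqref{eq:Rock}, a bounded primal sequence may accumulate at a feasible point that is not optimal.
The answer becomes positive if the tolerances in \eqref{eq:Rock} are nonincreasing.

Third, we show that \emph{safeguarding can help on convex problems}.
At constant penalty, projecting onto slowly growing balls of radius $O(\eps_k^{-1/2})$ gives an asymptotically minimizing method on feasible problems.
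This covers every null sequence of tolerances, including those for which the classical ALM fails.

\begin{table}[tbh]
\centering\small
\begin{tabular}{llll}
\hline
property of all runs & problem class & exact condition & range of $\alpha$\\
\hline\hline
residuals tend to least violation & all & $\mu_k\eps_k\to0$ & $\alpha>0$\\
asymptotically minimizing & strictly feasible & $\eps_k\to0$ & $\alpha>0$\\
asymptotically minimizing & regular & $\eps_k\to0$, $\mu_k\eps_kE_k=O(1)$ & $\alpha\ge1/2$\\
asymptotically minimizing & all & $\eps_k\to0$, $\mu_k\eps_k\Gamma_k=O(1)$ & $\alpha\ge1$\\
$\{y^k\}$ tends to a multiplier & regular & $E_k=O(1)$ & $\alpha>1$\\
\hline
\end{tabular}
\caption{Summary of Theorem~\ref{thm:schedules} for the classical ALM. The last column refers to constant $\mu_k$ and $\eps_k=(k+1)^{-\alpha}$, for which \eqref{eq:Rock} means $\alpha>2$.}
\label{tab:summary}
\end{table}

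\paragraph*{Roadmap}
Section~\ref{sec:prelim} describes the ALM in the space of residuals and objective values.
The rule \eqref{eq:rule} is analyzed in Section~\ref{sec:classical}, and the schedules are characterized in Section~\ref{sec:schedules}.
Section~\ref{sec:safe} deals with safeguarding.
An explicit counterexample under \eqref{eq:Rock} is given in Section~\ref{sec:example}, and Section~\ref{sec:final} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

Norms are Euclidean, and inequalities between vectors are understood componentwise.
We write $\varphi^*$, $\partial\varphi$, and $\prox_\varphi$ for the conjugate, subdifferential, and proximal mapping of a convex function $\varphi$, and $\delta_C$ for the indicator of a set $C$.
Note that $\Gamma_k\to\infty$.

\subsection{Fully convex composite problems}

Let $\hzn g\coloneqq\{v\mid g(z+v)\le g(z)\text{ for all }z\in\dom g\}$.
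The following is in force in the whole paper.
It is the setting of \cite{DHM} without feasibility or existence of minimizers.

\begin{assumption}\label{ass:P}
The function $f\colon\R^n\to\R$ is convex and continuously differentiable, and $g\colon\R^m\to\R\cup\{\infty\}$ is proper, lsc, and convex.
The mapping $c\colon\R^n\to\R^m$ is continuously differentiable, and $c(\lambda x+(1-\lambda)x')-\lambda c(x)-(1-\lambda)c(x')\in\hzn g$ for all $x,x'\in\R^n$ and $\lambda\in[0,1]$.
\end{assumption}

Then $(u,x)\mapsto f(x)+g(c(x)-u)$ is convex \cite[\S3.1]{DHM}, and so is the \emph{value function}
\[
	\V(u)\coloneqq\inf_x\{f(x)+g(c(x)-u)\}.
\]
We put $\Phi^\star\coloneqq\V(0)$ and work with the nonempty, closed, convex set $\SSS\coloneqq\cl\epi\V$.
The \emph{dual function} is $d(y)\coloneqq\inf\{F+\ip yu\mid(u,F)\in\SSS\}$.
We call \eqref{eq:P} \emph{regular} if it has a minimizer and $d(\bar y)=\Phi^\star\in\R$ for some $\bar y$.
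Such vectors $\bar y$ are precisely the Lagrange multipliers \cite[\S3.2]{DHM}.
We call \eqref{eq:P} \emph{strictly feasible} if $0\in\inter\dom\V$.

The \emph{least constraint violation} $\bar u$ is the projection of the origin onto $\cl\dom\V$. Hence,
\begin{equation}\label{eq:ubar}
	\forall(u,F)\in\SSS\colon\qquad\ip{\bar u}{u-\bar u}\ge0,\qquad\norm{u-\bar u}^2\le\norm u^2-\norm{\bar u}^2 .
\end{equation}
Let $\bar F\coloneqq\inf\{F\mid(\bar u,F)\in\SSS\}$, with $\inf\emptyset=\infty$.
If \eqref{eq:P} is feasible, then $\bar u=0$ and $\bar F\le\Phi^\star$, with equality exactly when $\V$ is lsc at $0$.
In particular, equality holds for regular problems.

\subsection{Lagrangian framework}

For $\mu>0$, the \emph{augmented Lagrangian}
\[
	\LL_\mu(x,y)\coloneqq f(x)+\min_z\Bigl\{g(z)+\ip y{c(x)-z}+\frac1{2\mu}\norm{c(x)-z}^2\Bigr\}
\]
is finite, and it is convex and continuously differentiable in $x$ \cite[\S\S3--4]{DHM}.

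\begin{algorithm}[ALM for \eqref{eq:P}]\label{alg:ALM}
Let $y^0\in\R^m$. For $k=0,1,2,\dots$, with nonincreasing $\mu_k>0$, tolerances $\eps_k\ge0$, and radii $\rho_k\in(0,\infty]$:
\begin{enumerate}[label=\arabic*.,nosep]
\item Let $\hat y^k$ be the projection of $y^k$ onto $\{y\mid\norm y\le\rho_k\}$.
\item Find $x^k$ such that $\LL_{\mu_k}(x^k,\hat y^k)\le\inf\LL_{\mu_k}(\cdot,\hat y^k)+\eps_k$.
\item Set $z^k\coloneqq\prox_{\mu_kg}(c(x^k)+\mu_k\hat y^k)$, $u^k\coloneqq c(x^k)-z^k$, and $F_k\coloneqq f(x^k)+g(z^k)$.
\item Set $y^{k+1}\coloneqq\hat y^k+\gamma_ku^k$.
\end{enumerate}
\end{algorithm}

The \emph{classical ALM} is the case $\rho_k\equiv\infty$, in which $\hat y^k=y^k$.
A \emph{run} is an infinite sequence generated by Algorithm~\ref{alg:ALM}.
Its subproblems are necessarily bounded below.
By construction,
\begin{equation}\label{eq:grad}
	y^{k+1}\in\partial g(z^k),\qquad\nabla_x\LL_{\mu_k}(x^k,\hat y^k)=\nabla f(x^k)+c'(x^k)^\top y^{k+1}.
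\end{equation}
Define $Q_k(u,F)\coloneqq F+\ip{\hat y^k}u+\frac{\gamma_k}2\norm u^2$.
Then $\LL_{\mu_k}(x^k,\hat y^k)=Q_k(u^k,F_k)$ and $\inf\LL_{\mu_k}(\cdot,\hat y^k)=\inf_\SSS Q_k$, so that
\begin{equation}\label{eq:Q}
	(u^k,F_k)\in\SSS,\qquad Q_k(u^k,F_k)\le\inf\nolimits_\SSS Q_k+\eps_k .
\end{equation}
The next lemma collects standard facts about the exact step, cf.\ \cite{R76}.

\begin{lemma}\label{lem:exact}
Along any run, $Q_k$ has a unique minimizer $(v^k,\Fe_k)$ on $\SSS$. With $p^k\coloneqq\hat y^k+\gamma_kv^k$,
\begin{gather}
	F+\ip{p^k}u\ge\Fe_k+\ip{p^k}{v^k}=d(p^k)\quad\text{for all }(u,F)\in\SSS,\label{eq:opt}\\
	\norm{u^k-v^k}^2\le2\mu_k\eps_k.\label{eq:uv}
\end{gather}
Moreover, if $(w,G)\in\SSS$ and $d(y)$ is finite, then
\begin{equation}\label{eq:fejer}
	\norm{y^{k+1}-y}^2\le\norm{\hat y^k-y+\gamma_kw}^2+2\gamma_k\bigl(G+\ip yw-d(y)+\eps_k\bigr),
\end{equation}
and the same holds with $(p^k,0)$ in place of $(y^{k+1},\eps_k)$.
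\end{lemma}
\begin{proof}
As $Q_k$ is strongly convex in $u$ and bounded below on the convex set $\SSS$, the $u$-components of a minimizing sequence form a Cauchy sequence.
The $F$-components then converge as well, which gives a minimizer.
Its optimality condition is \eqref{eq:opt}.
Uniqueness and \eqref{eq:uv} follow from
\[
	Q_k(u,F)-Q_k(v^k,\Fe_k)=F-\Fe_k+\ip{p^k}{u-v^k}+\tfrac{\gamma_k}2\norm{u-v^k}^2 .
\]
For \eqref{eq:fejer}, write $Q_k(u,F)=F+\ip yu+\frac{\mu_k}2(\norm{\hat y^k-y+\gamma_ku}^2-\norm{\hat y^k-y}^2)$.
Then use $Q_k(u^k,F_k)\le Q_k(w,G)+\eps_k$ and $F_k+\ip y{u^k}\ge d(y)$.
The exact step is treated in the same way.
\end{proof}

By \eqref{eq:opt}, $\bar F>-\infty$ whenever a run exists.

\begin{definition}
A run is \emph{asymptotically minimizing} if $u^k\to\bar u$ and $F_k\to\bar F$.
\end{definition}

Since $\SSS$ is a closed epigraph, $u^k\to\bar u$ already implies $\liminf F_k\ge\bar F$, and likewise for $(v^k,\Fe_k)$.
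If \eqref{eq:P} is feasible, each accumulation point $\bar x$ of $\{x^k\}$ in an asymptotically minimizing run is a minimizer.
Indeed, $z^k\to c(\bar x)$ along the corresponding subsequence, so $\Phi(\bar x)\le\bar F\le\Phi^\star$ because $g$ is lsc.

\section{Classical ALM through its tail averages}\label{sec:classical}

\subsection{An estimate for the last residual}

Given a final index $N$, we write $\tau_k\coloneqq\gamma_k+\dots+\gamma_N$ for $k\le N$.
The idea is to compare each iterate with the average of itself and its successors.
Passing from an average to the last iterate through tail averages is a device known from subgradient methods \cite{SZ}.
Here, it is applied to residuals.

\begin{lemma}\label{lem:tail}
Let $\ell\le N$. For $k=\ell,\dots,N$, let $(w^k,G_k)\in\R^m\times\R$ and $\eta^{k+1}=\eta^k+\gamma_kw^k$, and put
\[
	(a^k,A_k)\coloneqq\frac1{\tau_k}\sum_{j=k}^N\gamma_j(w^j,G_j),\qquad
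	H_k\coloneqq A_k-G_N+\ip{\eta^{N+1}}{a^k-w^N}.
\]
Suppose that, for $\ell\le k<N$,
\begin{equation}\label{eq:tailhyp}
	G_k-A_k+\ip{\eta^k}{w^k-a^k}+\tfrac{\gamma_k}2\bigl(\norm{w^k}^2-\norm{a^k}^2\bigr)\le e_k .
\end{equation}
Then
\[
	\norm{w^N}^2\le\norm{a^\ell}^2+2\sum_{k=\ell}^{N-1}\frac{\gamma_ke_k}{\tau_{k+1}^2}
	-\frac{2H_\ell}{\tau_\ell}-2\sum_{k=\ell}^{N-1}\frac{\gamma_kH_k}{\tau_k\tau_{k+1}} .
\]
\end{lemma}
\begin{proof}
Let $\ell\le k<N$. Since $\eta^k+\gamma_ka^k=\eta^{N+1}-\tau_{k+1}a^k$, the left-hand side of \eqref{eq:tailhyp} equals
\[
	G_k-A_k+\ip{\eta^{N+1}-\tau_{k+1}a^k}{w^k-a^k}+\tfrac{\gamma_k}2\norm{w^k-a^k}^2 .
\]
Multiply by $\gamma_k$ and insert $\gamma_k(w^k-a^k,G_k-A_k)=\tau_{k+1}(a^k-a^{k+1},A_k-A_{k+1})$. This gives
\[
	\tau_{k+1}(H_k-H_{k+1})+\tfrac12\tau_{k+1}^2\bigl(\norm{a^{k+1}}^2-\norm{a^k}^2\bigr)\le\gamma_ke_k .
\]
Divide by $\tau_{k+1}^2/2$ and sum over $k$. We have $a^N=w^N$ and $H_N=0$, and summation by parts yields
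\[
	\sum_{k=\ell}^{N-1}\frac{H_k-H_{k+1}}{\tau_{k+1}}
	=\frac{H_\ell}{\tau_\ell}+\sum_{k=\ell}^{N-1}H_k\Bigl(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Bigr).
\]
As $\tau_k-\tau_{k+1}=\gamma_k$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:last}
Every run of the classical ALM satisfies, for all $0\le\ell\le N$,
\begin{equation}\label{eq:last}
	\norm{v^N}^2\le\frac{\norm{p^N-y^\ell}^2}{\tau_\ell^2}+2\sum_{k=\ell}^{N-1}\frac{\gamma_k\eps_k}{\tau_{k+1}^2}.
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $\eta^\ell\coloneqq y^\ell$, $(w^k,G_k)\coloneqq(u^k,F_k)$ for $k<N$, and $(w^N,G_N)\coloneqq(v^N,\Fe_N)$.
Then $\eta^{N+1}=p^N$ and $a^\ell=(p^N-y^\ell)/\tau_\ell$.
The averages $(a^k,A_k)$ belong to $\SSS$.
Hence, \eqref{eq:Q} gives \eqref{eq:tailhyp} with $e_k=\eps_k$, and \eqref{eq:opt} gives $H_k\ge0$.
\end{proof}

As $\{\gamma_k\}$ is nondecreasing, we have $\tau_{k+1}\ge(N-k)\gamma_k$ and $\tau_k\le2\tau_{k+1}$ for $k<N$.
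The weights in \eqref{eq:last} therefore satisfy
\begin{equation}\label{eq:weights}
	\frac{\gamma_k}{\tau_{k+1}^2}\le\frac{\mu_k}{(N-k)^2},\qquad
	\sum_{k<N:\ \tau_{k+1}\ge\theta}\frac{\gamma_k}{\tau_{k+1}^2}\le\frac2\theta\quad(\theta>0),
\end{equation}
the latter because $\gamma_k/\tau_{k+1}^2\le2(1/\tau_{k+1}-1/\tau_k)$.

\subsection{Convergence analysis}

We begin with the residuals.

\begin{theorem}\label{thm:residual}
If a run of the classical ALM satisfies $\mu_k\eps_k\to0$, then $u^k\to\bar u$ and $v^k\to\bar u$.
\end{theorem}
\begin{proof}
Fix $(w,G)\in\SSS$, and put $y\coloneqq p^0$ and $M\coloneqq G+\ip yw-d(y)\ge0$.
For $r,s,t\ge0$, we have $\sqrt{(r+s)^2+t}\le r+\sqrt{s^2+t}$.
Thus, \eqref{eq:fejer} and induction give
\[
	\norm{p^N-y}\le\Gamma_N\norm w+\bigl(\norm{y^0-y}^2+2M\Gamma_N+2E_N\bigr)^{1/2}.
\]
Here, $E_N\le\gamma_N\sum_{k\le N}\gamma_k(\mu_k\eps_k)=o(\Gamma_N^2)$, so $\limsup\norm{p^N-y^0}/\Gamma_N\le\norm w$.
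Now take $\ell=0$ in \eqref{eq:last}.
By \eqref{eq:weights}, the sum there is at most $\sum_{k<N}\mu_k\eps_k/(N-k)^2$, which tends to zero.
As $(w,G)\in\SSS$ was arbitrary, $\limsup\norm{v^N}\le\norm{\bar u}$.
It remains to use \eqref{eq:ubar} and \eqref{eq:uv}.
\end{proof}

The error in the objective value is governed by the product of multiplier and residual.
The next lemma, stated for arbitrary radii $\rho_k$, shows that this product need only be bounded.

\begin{lemma}\label{lem:product}
Let $\bar u=0$ and $\bar F<\infty$.
Consider a run with $\eps_k\to0$ and $\gamma_k\norm{v^k}^2\to0$ such that $\{\norm{\hat y^k}\norm{v^k}\}$ and $\{\mu_k\eps_k\norm{\hat y^k}^2\}$ are bounded.
Then the run is asymptotically minimizing.
\end{lemma}
\begin{proof}
By \eqref{eq:uv}, $\gamma_k\norm{u^k}^2\to0$, and $\{\norm{\hat y^k}\norm{u^k}\}$ is bounded.
Hence, $u^k,v^k\to0$, and $\{\norm{p^k}\norm{u^k}\}$ and $\{\norm{p^k}\norm{v^k}\}$ are bounded.
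Comparing with $(0,\bar F)\in\SSS$ in \eqref{eq:Q}, we find
\[
	F_k-\bar F\le\eps_k-\ip{\hat y^k}{u^k}-\tfrac{\gamma_k}2\norm{u^k}^2
	\le\eps_k+\tfrac{\gamma_k}2\norm{v^k}^2-\ip{p^k}{u^k}.
\]
It suffices to prove $\liminf\ip{p^k}{u^k}\ge0$.
Suppose that $\ip{p^k}{u^k}\le-\kappa<0$ along a subsequence.
Then $\norm{p^k}\to\infty$ along it, and we may assume $p^k/\norm{p^k}\to\xi$.
The right-hand side of \eqref{eq:opt} is bounded below.
Dividing \eqref{eq:opt} by $\norm{p^k}$ and taking the limit, we obtain $\ip\xi u\ge0$ for all $(u,F)\in\SSS$.
This applies to $u=u^k$, so
\[
	\ip{p^k}{u^k}\ge-\Bigl\|\frac{p^k}{\norm{p^k}}-\xi\Bigr\|\,\norm{p^k}\norm{u^k}\to0
\]
along the subsequence, a contradiction.
\end{proof}

The following result concerns individual runs, so $\mu_k$ and $\eps_k$ may be chosen adaptively.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:P}, every run of the classical ALM that satisfies \eqref{eq:rule} is asymptotically minimizing.
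If \eqref{eq:P} is feasible, every accumulation point of $\{x^k\}$ in such a run is a minimizer.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:residual} gives $u^k,v^k\to\bar u$, and thus $\liminf F_k\ge\bar F$ and $\liminf\Fe_k\ge\bar F$.
We may assume $\bar F<\infty$ and have to show $\limsup F_k\le\bar F$. Put
\[
	\tilde u^k\coloneqq u^k-\bar u,\quad\tilde v^k\coloneqq v^k-\bar u,\quad
	\tilde y^k\coloneqq y^k-\Gamma_{k-1}\bar u,\quad\tilde p^k\coloneqq p^k-\Gamma_k\bar u,
\]
so that $\tilde y^{k+1}=\tilde y^k+\gamma_k\tilde u^k$ and $\tilde p^k=\tilde y^k+\gamma_k\tilde v^k$.
The numbers $\sigma_k\coloneqq\eps_k+\max\{0,\bar F-F_k,\bar F-\Fe_k\}$ tend to zero.

$\triangleright$ \emph{Growth of the multipliers.}
Comparing with $(\bar u,\bar F)\in\SSS$ in \eqref{eq:Q} yields
\begin{equation}\label{eq:energy}
	F_k-\bar F+\Gamma_k\ip{\bar u}{\tilde u^k}+\ip{\tilde y^k}{\tilde u^k}+\tfrac{\gamma_k}2\norm{\tilde u^k}^2\le\eps_k ,
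\end{equation}
and consequently
\begin{equation}\label{eq:growth}
	\norm{\tilde y^{k+1}}^2+2\gamma_k\Gamma_k\ip{\bar u}{\tilde u^k}\le\norm{\tilde y^k}^2+2\gamma_k\sigma_k .
\end{equation}
The same holds with $(\tilde p^k,\tilde v^k)$ in place of $(\tilde y^{k+1},\tilde u^k)$.
The inner products with $\bar u$ are nonnegative by \eqref{eq:ubar}.
Summation gives $\norm{\tilde y^k}^2=o(\Gamma_{k-1})$ and
\begin{equation}\label{eq:summed}
	\norm{\tilde p^N}^2+2\sum_{k<N}\gamma_k\Gamma_k\ip{\bar u}{\tilde u^k}+2\gamma_N\Gamma_N\ip{\bar u}{\tilde v^N}=o(\Gamma_N).
\end{equation}
Let $K\coloneqq\limsup\mu_k\eps_k\norm{\tilde y^k}^2$.
If $\bar u=0$, then $\norm{y^k}^2\le\Gamma_k$ for large $k$, so $K<\infty$ by \eqref{eq:rule}.
If $\bar u\ne0$, then $\norm{y^k}^2\ge\Gamma_{k-1}$ for large $k$.
In this case, \eqref{eq:rule} bounds $\mu_k\eps_k\Gamma_{k-1}$, and $K=0$.

$\triangleright$ \emph{The average residual.}
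Given $N$, let $\ell$ be the smallest index with $\Gamma_\ell\ge\Gamma_N/2$.
Then $\tau_\ell\ge\Gamma_N/2$, and $\ell\to\infty$ as $N\to\infty$.
We have $(p^N-y^\ell)/\tau_\ell=\bar u+\tilde a$, where
\[
	\tilde a\coloneqq\frac{\tilde p^N-\tilde y^\ell}{\tau_\ell}
	=\frac1{\tau_\ell}\Bigl(\sum_{k=\ell}^{N-1}\gamma_k\tilde u^k+\gamma_N\tilde v^N\Bigr).
\]
The first expression shows $\norm{\tilde a}^2=o(1/\Gamma_N)$.
The second one, \eqref{eq:summed}, and $\Gamma_k\ge\Gamma_N/2$ for $k\ge\ell$ show $\ip{\bar u}{\tilde a}=o(1/\Gamma_N)$.
Hence, \eqref{eq:ubar} and \eqref{eq:last} give
\begin{equation}\label{eq:vN}
	\norm{\tilde v^N}^2\le o(1/\Gamma_N)+2\sum_{k=\ell}^{N-1}\frac{\gamma_k\eps_k}{\tau_{k+1}^2}.
\end{equation}
With $\theta=\gamma_N$ in \eqref{eq:weights}, we find $\gamma_N\norm{\tilde v^N}^2\le o(1)+4\sup_{k\ge\ell}\eps_k\to0$.

$\triangleright$ \emph{The product of multiplier and residual.}
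Let $N$ be so large that $\sigma_k\le1/4$ for $k\ge\ell$, and suppose that $\theta\coloneqq\norm{\tilde y^N}^2$ is positive.
If $\ell\le k<N$ and $\tau_{k+1}<\theta$, then $\gamma_k+\dots+\gamma_{N-1}\le\tau_{k+1}<\theta$.
For such $k$, \eqref{eq:growth} gives $\theta\le\norm{\tilde y^k}^2+\theta/2$, that is, $\theta\le2\norm{\tilde y^k}^2$.
We apply the first bound in \eqref{eq:weights} to these indices and the second one to the others:
\[
	\theta\sum_{k=\ell}^{N-1}\frac{\gamma_k\eps_k}{\tau_{k+1}^2}
	\le2\sum_{k=\ell}^{N-1}\frac{\mu_k\eps_k\norm{\tilde y^k}^2}{(N-k)^2}+2\sup_{k\ge\ell}\eps_k .
\]
This is trivially true for $\theta=0$ as well.
As $\theta=o(\Gamma_N)$, \eqref{eq:vN} yields $\limsup\norm{\tilde y^N}^2\norm{\tilde v^N}^2\le\frac{2\pi^2}3K$.

$\triangleright$ \emph{Conclusion.}
If $K=0$, then $\norm{\tilde y^k}\norm{\tilde u^k}\to0$ by \eqref{eq:uv}, and \eqref{eq:energy} gives $\limsup F_k\le\bar F$.
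Otherwise, $\bar u=0$ and $K<\infty$, so Lemma~\ref{lem:product} applies.
\end{proof}

\begin{remark}\label{rem:abstract}
The proof of $u^k\to\bar u$ and $F_k\to\bar F$ uses only \eqref{eq:Q}, the multiplier update, and the fact that $\SSS$ is a closed, convex epigraph.
It therefore covers an additional convex constraint $x\in X$ that is kept in the subproblems.
Finite dimension enters only through Lemma~\ref{lem:product}.
If $\eps_k\to0$ and $\{\mu_k\eps_k\Gamma_k\}$ is bounded, then $K=0$, so the conclusion also holds in Hilbert spaces.
\end{remark}

In the regular case, Proposition~\ref{prop:last} also gives explicit bounds.

\begin{corollary}\label{cor:rates}
Let \eqref{eq:P} be regular with multiplier $\bar y$. Every run of the classical ALM satisfies
\begin{gather}
	\norm{y^{k+1}-\bar y}^2\le\norm{y^k-\bar y}^2+2\gamma_k\eps_k,\label{eq:quasi}\\
	\norm{u^N}\le\frac{2\norm{y^0-\bar y}}{\Gamma_N}+\Bigl(6\sum_{k<N}\frac{\mu_k\eps_k}{(N-k)^2}\Bigr)^{1/2}+\sqrt{2\mu_N\eps_N},\label{eq:rate}
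\end{gather}
and $-\norm{\bar y}\norm{u^N}\le F_N-\Phi^\star\le\eps_N+\norm{y^N}\norm{u^N}$.
\end{corollary}
\begin{proof}
Take $y=\bar y$ and $(w,G)=(0,\Phi^\star)$ in \eqref{eq:fejer}.
This gives \eqref{eq:quasi} and $\norm{p^N-\bar y}^2\le\norm{y^0-\bar y}^2+2E_{N-1}$, so that $\norm{p^N-y^0}^2\le4\norm{y^0-\bar y}^2+4E_{N-1}$.
Since $\tau_{k+1}\le\Gamma_N$, \eqref{eq:rate} follows from \eqref{eq:last} with $\ell=0$, \eqref{eq:weights}, and \eqref{eq:uv}.
The bounds on $F_N$ follow from $d(\bar y)=\Phi^\star$ and \eqref{eq:Q}.
\end{proof}

For constant $\mu$ and $\eps$, the last two terms in \eqref{eq:rate} add up to at most $5\sqrt{\mu\eps}$, so errors do not accumulate in the residual.
For constant $\mu$ and $\eps_k=O(k^{-2})$, the residual and the objective error of the last iterate are $O(1/N)$.

\section{Admissible tolerances for the classical ALM}\label{sec:schedules}

We now show that, for schedules fixed in advance, Theorem~\ref{thm:main} cannot be improved.
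The mechanism is the following.
The multipliers slide to infinity along a curved boundary of the dual domain.
As its tangents move away from the origin, the augmented Lagrangian becomes almost constant on a fixed feasible segment along which the objective varies.

\subsection{A family of test problems}\label{sec:family}

Let $h\colon\R_+\to\R_+$ be continuous, concave, strictly increasing, and unbounded, with $h(0)=0$.
For $s>0$, let $h'(s)$ be its right derivative, and put $b(s)\coloneqq h(s)-sh'(s)$. Define
\[
	P\coloneqq\{(s,r)\in\R^2_+\mid r\le h(s)\},\qquad\Sigma\coloneqq\{(s,h(s))\mid s\ge0\}.
\]
Let $\psi\colon\R_+\to[0,1]$ be continuous and convex, and either identically zero or strictly decreasing with infimum zero.
Put $\varphi(s,r)\coloneqq\psi(r)$ on $P$ and $\varphi\coloneqq\infty$ elsewhere.
We consider \eqref{eq:P} with
\begin{equation}\label{eq:test}
	f(x)\coloneqq x_3,\qquad c(x)\coloneqq(x_1^2,x_2^2,x_3),\qquad g\coloneqq\delta_C,\qquad C\coloneqq\epi\varphi^*\subseteq\R^3.
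\end{equation}
Since $P\subseteq\R^2_+$, the function $\varphi^*$ is nondecreasing.
Hence, $\R^2_-\times\{0\}\subseteq\hzn g$, and Assumption~\ref{ass:P} holds.
The value function $\V(u)=u_3+\varphi^*(-u_1,-u_2)$ is proper and lsc, and $\Phi^\star=\varphi^*(0)=0$.
The origin is a minimizer, whereas
\[
	x^\dagger\coloneqq(0,0,1)
\]
is feasible with $\Phi(x^\dagger)=1$.
We have $d(y)=-\varphi(y_1,y_2)$ if $y_3=-1$, and $d(y)=-\infty$ otherwise.
Thus, the problem is regular exactly when $\psi\equiv0$.

\begin{lemma}\label{lem:steps}
Consider iteration $k$ of the classical ALM for \eqref{eq:test}, where $y^k=(\eta,\omega)\in P\times[-1,0)$.
Let $q\coloneqq\prox_{\gamma_k\varphi}(\eta)$.
\begin{enumerate}
\item\label{it:exact} \emph{Exact step.}
Some $x^k=(0,0,t)$ with $-1-\mu_0\le t\le0$ minimizes $\LL_{\mu_k}(\cdot,y^k)$ and yields $y^{k+1}=(q,-1)$.
We have $q\ge\eta$. If $q\notin\Sigma$, then $q_1=\eta_1$ and $\eta\notin\Sigma$.
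\item\label{it:drift} \emph{Drift step.}
Let $\psi\equiv0$ and $\omega=-1$, and let $\eta'\in P$ satisfy $\eta'\ge\eta$ and $\norm{\eta'}^2=\norm\eta^2+2\gamma_k\eps_k$.
Then some $x^k$ with $\norm{c(x^k)}^2\le2\mu_k\eps_k$ satisfies \eqref{eq:gap} and yields $y^{k+1}=(\eta',-1)$.
\item\label{it:bad} \emph{Bad step.}
Let $\omega=-1$, $\eps_k<1$, and $q=(s,h(s))$, where $s>0$, $h'(s)\le1$, and $\mu_k\eps_kb(s)^2\ge9$.
Then $x^k=x^\dagger$ satisfies \eqref{eq:gap} and $\norm{\nabla_x\LL_{\mu_k}(x^k,y^k)}\le\eps_k$, and it yields $y^{k+1}\in P\times[-1,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $k$ of $\gamma_k,\mu_k,\eps_k$ and put $v\coloneqq\mu(q-\eta)$, so that $-v\in\partial\varphi(q)$.

\ref{it:exact}
If $\psi\equiv0$, then $q=\eta$. Otherwise, $\varphi(q)\le\varphi(\eta)$ gives $q_2\ge\eta_2$.
The number $q_1$ is the point nearest to $\eta_1$ in the half-line $\{s\ge0\mid h(s)\ge q_2\}$.
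Hence, $q_1\ge\eta_1$, with equality if $q_2<h(q_1)$.
In the latter case, $\eta_2\le q_2<h(\eta_1)$, so $\eta\notin\Sigma$.
In particular, $v\ge0$ and
\begin{equation}\label{eq:range}
	-1\le-\varphi(0)\le\varphi^*(-v)\le\varphi^*(0)=0 .
\end{equation}
As $\eta+\gamma v\in\partial\varphi^*(-v)$, the function $\V(u)+\ip{y^k}u+\frac\gamma2\norm u^2$ is minimal at $u=(v,-\mu(1+\omega))$.
This minimum is realized by $z=(-v,\varphi^*(-v))$ and $x=(0,0,t)$ with $t=\varphi^*(-v)-\mu(1+\omega)$.

\ref{it:drift}
By \ref{it:exact}, $\inf\LL_\mu(\cdot,y^k)=0$.
Put $w\coloneqq\mu(\eta'-\eta)\ge0$ and $x^k\coloneqq(\sqrt{w_1},\sqrt{w_2},0)$.
The set $C$ is a cone whose polar contains $c(x^k)+\mu y^k=\mu(\eta',-1)$.
Thus, $z^k=0$, $y^{k+1}=(\eta',-1)$, and $\LL_\mu(x^k,y^k)=\ip\eta w+\frac\gamma2\norm w^2=\eps$.
As $\ip\eta w\ge0$, we also get $\norm w^2\le2\mu\eps$.

\ref{it:bad}
The vector $\nu\coloneqq(-h'(s),1)$ is normal to $P$ at $q$, with $\ip\nu q=b(s)$ and $\norm\nu^2\le2$.
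Given $t\in[0,2]$, put $\lambda\coloneqq(t-\varphi^*(-v))/b(s)$, which lies in $[0,3/b(s)]$ by \eqref{eq:range}.
Then $w\coloneqq-v+\lambda\nu\in\partial\varphi(q)$, so
\[
	\varphi^*(w)=\ip wq-\varphi(q)=\varphi^*(-v)+\lambda\ip\nu q=t.
\]
Hence, $z=(w,t)$ belongs to $C$.
Using this $z$ in the definition of $\LL_\mu$, as well as $q=\eta+\gamma v$, we find
\begin{align*}
	\chi(t)&\coloneqq\LL_\mu((0,0,t),y^k)-\inf\LL_\mu(\cdot,y^k)\\
	&\le t-\ip\eta w+\tfrac\gamma2\norm w^2-\Bigl(\varphi^*(-v)+\ip\eta v+\tfrac\gamma2\norm v^2\Bigr)
	=\tfrac\gamma2\lambda^2\norm\nu^2\le\frac{9\gamma}{b(s)^2}\le\eps .
\end{align*}
For $t=1$, this is \eqref{eq:gap}.
By \ref{it:exact}, the convex function $\chi\ge0$ vanishes at some $t\le0$.
Therefore, $0\le\chi'(1)\le\chi(2)-\chi(1)\le\eps$.
By \eqref{eq:grad}, $\nabla_x\LL_\mu(x^\dagger,y^k)=(0,0,\chi'(1))$ and $\chi'(1)=1+y^{k+1}_3$.
This proves the gradient bound and shows $y^{k+1}=\vartheta\,(q',-1)$ for some $\vartheta\in(0,1]$ and $q'\in\R^2$.
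Again by \eqref{eq:grad}, $(q',-1)$ is normal to $\epi\varphi^*$, so $\varphi(q')=\varphi^{**}(q')$ is finite.
Thus, $q'\in P$, and $\vartheta q'\in P$ because $0\in P$.
\end{proof}

\subsection{Characterization of the schedules}

\begin{theorem}\label{thm:schedules}
Fix a nonincreasing sequence $\{\mu_k\}\subseteq(0,\infty)$ and a sequence $\{\eps_k\}\subseteq\R_+$.
Consider the runs of the classical ALM with these parameters on problems satisfying Assumption~\ref{ass:P}.
\begin{enumerate}
\item\label{it:res} All runs on all problems satisfy $u^k\to\bar u$ if and only if $\mu_k\eps_k\to0$.
\item\label{it:strict} All runs on strictly feasible problems are asymptotically minimizing if and only if $\eps_k\to0$.
\item\label{it:reg} All runs on regular problems are asymptotically minimizing if and only if $\eps_k\to0$ and $\sup_k\mu_k\eps_kE_k<\infty$.
\item\label{it:all} All runs on all problems are asymptotically minimizing if and only if
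\begin{equation}\label{eq:sharp}
	\eps_k\to0\qquad\text{and}\qquad\sup_k\mu_k\eps_k\Gamma_k<\infty .
\end{equation}
\item\label{it:dual} The sequence $\{y^k\}$ converges to a multiplier in all runs on regular problems if and only if $\sum_k\eps_k/\mu_k<\infty$.
\end{enumerate}
If the condition in \ref{it:strict}, \ref{it:reg}, or \ref{it:all} fails, then the respective class contains a problem with $n,m\le3$, a minimizer, and a proper, lsc value function, on which some run has a bounded primal sequence with a feasible, nonoptimal accumulation point.
\end{theorem}
\begin{proof}
$\triangleright$ \emph{Sufficiency.}
Assertions \ref{it:res} and \ref{it:all} follow from Theorems~\ref{thm:residual} and~\ref{thm:main}.
In \ref{it:strict}, we have $u^k\to0$, and \eqref{eq:Q} gives $\V(u^k)\le F_k\le\V(u^k)+\eps_k$.
The proper, convex function $\V$ is continuous at $0\in\inter\dom\V$, so $F_k\to\V(0)=\bar F$.
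In \ref{it:reg}, \eqref{eq:quasi} gives $\norm{y^k}^2=O(1+E_k)$, so \eqref{eq:rule} holds.

In \ref{it:dual}, \eqref{eq:quasi} shows that $\{\norm{y^k-\bar y}\}$ converges for each multiplier $\bar y$.
By \eqref{eq:uv}, $y^{k+1}-p^k\to0$, so $\{p^k\}$ is bounded.
As $v^k\to0$, \eqref{eq:opt} gives $\liminf d(p^k)\ge\Phi^\star$.
Since $d$ is upper semicontinuous, each accumulation point of $\{y^k\}$ is a multiplier, and hence it is the limit.

$\triangleright$ \emph{Necessity, elementary cases.}
Here, $n=m=1$ and $y^0=0$.
For \ref{it:res}, take $f\equiv0$, $c(x)=x$, and $g=\delta_{\{0\}}$.
Both points $x^k=-\mu_ky^k\pm\sqrt{2\mu_k\eps_k}$ satisfy \eqref{eq:gap}, and one of them gives $|u^k|\ge\sqrt{2\mu_k\eps_k}$.
For \ref{it:dual}, take $f\equiv0$, $c(x)=x^2$, and $g=\delta_{\R_-}$.
This problem is regular, and \eqref{eq:gap} allows $(y^{k+1})^2=(y^k)^2+2\gamma_k\eps_k$ in each iteration.
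If $\eps_k\not\to0$, take $f(x)=x^2$, $c\equiv0$, $g\equiv0$, and $x^k\coloneqq\min\{1,\eps_k/2\}$.
This problem is regular and strictly feasible, and the run has a nonoptimal accumulation point.

$\triangleright$ \emph{Necessity in \ref{it:reg} and \ref{it:all}: the problems.}
Put $S_k\coloneqq E_{k-1}$ in case \ref{it:reg} and $S_k\coloneqq\Gamma_k$ in case \ref{it:all}.
Since $\mu_k\eps_kE_k=\mu_k\eps_kE_{k-1}+\eps_k^2$, we may assume that $\eps_k\to0$ and that $\{\mu_k\eps_kS_k\}$ is unbounded.
In particular, $S_k\to\infty$.
Choose $k_1<k_2<\dots$ such that $\eps_{k_i}<1$, $\mu_{k_i}\eps_{k_i}S_{k_i}\ge32^i$, and $\mu_{k_i}\eps_{k_i}$ is nonincreasing in $i$.
The numbers $R_i\coloneqq3\cdot2^i/\sqrt{\mu_{k_i}\eps_{k_i}}$ satisfy
\begin{equation}\label{eq:Ri}
	R_{i+1}\ge2R_i,\qquad R_i^2\le9\cdot8^{-i}S_{k_i}.
\end{equation}
The function
\[
	h(s)\coloneqq\sum_{i=1}^\infty2^{-i}\min\{s,R_i\}
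\]
has the properties required in Section~\ref{sec:family}; it is unbounded because $2^{-i}R_i\to\infty$.
Moreover, $h(s)\le s$, $h'(s)\le1$, and $b(s)=\sum_{i:R_i\le s}2^{-i}R_i$. Hence,
\begin{equation}\label{eq:trigger}
	s\ge R_i\quad\Longrightarrow\quad\mu_{k_i}\eps_{k_i}b(s)^2\ge9 .
\end{equation}
In case \ref{it:reg}, let $\psi\equiv0$. In case \ref{it:all}, let
\[
	\psi(r)\coloneqq\sum_{i=1}^\infty2^{-i}\max\Bigl\{0,\,1-\frac r{h(2R_i)}\Bigr\},
\]
which is continuous, convex, and strictly decreasing from $1$ to $0$.
By \eqref{eq:Ri}, $h(2R_i)-h(R_i)\ge2^{-i}R_i\ge2^{-i-1}h(2R_i)$.
Keeping only the $i$th summand of $\psi$, we obtain
\begin{equation}\label{eq:drop}
	\psi(h(R_i))-\psi(h(2R_i))\ge2^{-2i-1}.
\end{equation}

$\triangleright$ \emph{Necessity in \ref{it:reg} and \ref{it:all}: the runs.}
Suppose that $y^j=(\eta^j,-1)$ with $\eta^j\in P$ for some $j$.
We claim that the run can be continued by exact or drift steps so that a bad step is possible at some $k_i\ge j$.
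Write $y^k=(\eta^k,-1)$ and $q^k\coloneqq\prox_{\gamma_k\varphi}(\eta^k)$ along the continuation.
By \eqref{eq:trigger}, it suffices to achieve $q^{k_i}\in\Sigma$ and $q_1^{k_i}\ge R_i$ for large $i$.

In case \ref{it:reg}, consider the path that leads from $\eta^j$ vertically up to $\Sigma$ and then along $\Sigma$ to infinity.
Both coordinates are nondecreasing on it, and the norm increases continuously to infinity.
We follow it with drift steps.
Then $q^k=\eta^k$ and $\norm{\eta^k}^2\ge2(E_{k-1}-E_{j-1})\ge S_k$ for large $k$.
Thus, for large $i$, we have $q^{k_i}\in\Sigma$ and $2(q_1^{k_i})^2\ge S_{k_i}$, and \eqref{eq:Ri} gives $q_1^{k_i}\ge R_i$.

In case \ref{it:all}, we take exact steps, so that $\eta^{k+1}=q^k$ is the exact PPA for $\varphi$.
Its standard estimate \cite[\S2]{Guler} reads
\begin{equation}\label{eq:guler}
	\varphi(q^k)\le\varphi(w)+\frac{\norm{\eta^j-w}^2}{2(\Gamma_k-\Gamma_{j-1})}\qquad(w\in P,\ k\ge j).
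\end{equation}
It shows $\psi(q^k_2)\to0$, so $q_2^k\to\infty$ and $q_1^k\to\infty$.
By Lemma~\ref{lem:steps}\,\ref{it:exact}, the first coordinate stays constant until $\Sigma$ is reached, and $\Sigma$ is never left afterwards.
Hence, $q^k\in\Sigma$ for large $k$.
Now insert $k=k_i$ and $w=(2R_i,h(2R_i))$ in \eqref{eq:guler}.
For large $i$, we have $\norm{\eta^j-w}\le4R_i$ and $2(\Gamma_{k_i}-\Gamma_{j-1})\ge S_{k_i}$.
By \eqref{eq:Ri} and \eqref{eq:drop}, again for large $i$,
\[
	\psi(h(q_1^{k_i}))\le\psi(h(2R_i))+144\cdot8^{-i}\le\psi(h(R_i)).
\]
As $\psi\circ h$ is strictly decreasing, $q_1^{k_i}\ge R_i$. The claim is proved.

Start with $y^0=(0,0,-1)$ and continue as above until a bad step is possible.
Take it, and follow it by one exact step, which returns the multiplier to $P\times\{-1\}$.
Repeating this procedure gives a run with $x^k=x^\dagger$ infinitely often.
By Lemma~\ref{lem:steps}, $\{x^k\}$ is bounded.
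\end{proof}

\begin{remark}\label{rem:cases}
Since $\mu_k\Gamma_k\le k+1$, tolerances $\eps_k=O(1/k)$ are admissible for every nonincreasing $\{\mu_k\}$.
They are also necessary if $\mu_k=(k+1)^{-a}$ with $a\ge0$.
If $\mu_{k+1}\le\beta\mu_k$ for some $\beta<1$ and all $k$, then \eqref{eq:sharp} reduces to $\eps_k\to0$.
If $\{\eps_k\}$ is nonincreasing, then \eqref{eq:Rock} implies $\eps_k=o(k^{-2})$ and hence \eqref{eq:sharp}.
\end{remark}

Implementations usually test the gradient in place of \eqref{eq:gap}.
For bounded primal sequences, the threshold is the same.

\begin{corollary}\label{cor:gradient}
Fix sequences as in Theorem~\ref{thm:schedules}, and replace \eqref{eq:gap} in the classical ALM by $\norm{\nabla_x\LL_{\mu_k}(x^k,y^k)}\le\eps_k$.
Then \eqref{eq:sharp} holds if and only if, on every feasible problem satisfying Assumption~\ref{ass:P}, all accumulation points of every bounded primal sequence are minimizers.
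\end{corollary}
\begin{proof}
Let \eqref{eq:sharp} hold, let $\bar x$ be an accumulation point, and let $X$ be any closed ball containing $\{x^k\}$ and a feasible point.
By convexity, $x^k$ minimizes $\LL_{\mu_k}(\cdot,y^k)$ on $X$ up to $\eps_k\operatorname{diam}X$.
Theorem~\ref{thm:main} and Remark~\ref{rem:abstract} give $u^k\to0$ and $\lim F_k\le\inf_X\Phi$, so $\Phi(\bar x)\le\inf_X\Phi$.
As $X$ may be arbitrarily large, $\bar x$ is a minimizer.
Conversely, the runs constructed for Theorem~\ref{thm:schedules}\,\ref{it:all}, including the one for $\eps_k\not\to0$, are bounded in $x$ and pass the gradient test.
\end{proof}

\section{ALM with elastic safeguarding}\label{sec:safe}

Rule \eqref{eq:rule} controls the product $\mu_k\eps_k\norm{y^k}^2$ through the tolerance.
One may instead control it through the multiplier.
The elastic safeguard of \cite[\S6]{DHM} grows only when $\mu_k$ is reduced.
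We now keep $\mu_k$ fixed and tie the growth to $\eps_k$.

\begin{theorem}\label{thm:safe}
Let Assumption~\ref{ass:P} hold, and let \eqref{eq:P} be feasible.
Consider a run of Algorithm~\ref{alg:ALM} with constant $\mu_k=1/\gamma$ and finite, nondecreasing radii $\rho_k\to\infty$ such that $\{\rho_{k+1}^3-\rho_k^3\}$ and $\{\eps_k\rho_k^2\}$ are bounded.
Then $\norm{u^k}=O(1/\rho_k)$, and the run is asymptotically minimizing.
In particular, every accumulation point of $\{x^k\}$ is a minimizer.
\end{theorem}
\begin{proof}
We have $\eps_k\to0$, $\bar u=0$, and $\bar F\in\R$.
By \eqref{eq:uv} and Lemma~\ref{lem:product}, it suffices to show $\norm{v^N}=O(1/\rho_N)$.
All constants below are independent of $N$ and $k$.

By \eqref{eq:opt} for $p^0$ and \eqref{eq:uv}, there is a constant $M\ge1$ such that $D\coloneqq M(1+\max_{k\le N}\norm{v^k})$ satisfies
\begin{equation}\label{eq:D}
	\bar F+\sup_j\eps_j-\min\{F_k,\Fe_k\}\le D\qquad(k\le N).
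\end{equation}
Put $\ell\coloneqq N-\lceil\rho_N^2\rceil$.
As $\{\rho_k^3\}$ has bounded increments, we have $\ell\ge0$ for large $N$, and $\rho\coloneqq\rho_\ell$ satisfies
\begin{equation}\label{eq:radii}
	1\le\rho\le\rho_k\le2\rho,\qquad\rho_N-\rho_k=O\bigl((N-k)/\rho^2\bigr)\qquad(\ell\le k\le N).
\end{equation}

$\triangleright$ \emph{The projections are small.}
Comparing with $(0,\bar F)$ in \eqref{eq:Q} gives
\begin{equation}\label{eq:safeenergy}
	\norm{y^{k+1}}^2\le\norm{\hat y^k}^2+2\gamma(\bar F+\eps_k-F_k).
\end{equation}
Hence, $\norm{y^{k+1}}\le\rho_k+\gamma D/\rho$ for $\ell\le k<N$, and likewise $\norm{p^N}\le\rho_N+\gamma D/\rho$.
For $\ell\le k<N$, write $\hat y^{k+1}=\lambda_ky^{k+1}=y^{k+1}-\gamma\nu^k$ with $\lambda_k\in(0,1]$, where $\lambda_k=1$ if the projection is inactive. Then
\begin{equation}\label{eq:nu}
	\norm{\nu^k}\le D/\rho,\qquad1-\lambda_k\le\gamma D/\rho^2,\qquad\ip{\hat y^{k+1}}{\nu^k}=\rho_{k+1}\norm{\nu^k}.
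\end{equation}
If $\lambda_k<1$, then $\norm{y^{k+1}}>\norm{\hat y^k}$, and \eqref{eq:safeenergy} gives $F_k\le\bar F+\eps_k$.

$\triangleright$ \emph{Application of Lemma~\ref{lem:tail}.}
Take $\eta^\ell\coloneqq\hat y^\ell$, $\nu^N\coloneqq0$, and
\[
	(w^k,G_k)\coloneqq(u^k-\nu^k,\,F_k+\rho_{k+1}\norm{\nu^k})\quad(\ell\le k<N),\qquad(w^N,G_N)\coloneqq(v^N,\Fe_N).
\]
Then $\eta^k=\hat y^k$ for $k\le N$, and $\eta^{N+1}=p^N$.
Fix $k$ with $\ell\le k<N$.
Let $(u,F)\in\SSS$ be the mean of $(u^k,F_k),\dots,(u^{N-1},F_{N-1}),(v^N,\Fe_N)$.
Let $\nu$ and $\zeta$ be the means of $\nu^j$ and $\rho_{j+1}\norm{\nu^j}$ over $j=k,\dots,N$.
Thus, $(a^k,A_k)=(u-\nu,F+\zeta)$ and $\ip{\hat y^{k+1}}\nu\le\zeta$.
Comparing with the midpoint of $(u^k,F_k)$ and $(u,F)$ in \eqref{eq:Q}, we get
\[
	F_k-F+\ip{y^{k+1}}{u^k-u}\le2\eps_k+\tfrac\gamma4\norm{u^k-u}^2
	\le2\eps_k+\tfrac\gamma2\norm{w^k-a^k}^2+\frac{2\gamma D^2}{\rho^2}.
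\]
By \eqref{eq:D} and \eqref{eq:nu}, $(1-\lambda_k)(F_k-F)\le\gamma D^2/\rho^2$. Therefore,
\begin{align*}
	G_k-A_k+\ip{\hat y^{k+1}}{w^k-a^k}
	&\le F_k-F+\ip{\hat y^{k+1}}{u^k-u}\\
	&=\lambda_k\bigl(F_k-F+\ip{y^{k+1}}{u^k-u}\bigr)+(1-\lambda_k)(F_k-F)\\
	&\le\tfrac\gamma2\norm{w^k-a^k}^2+2\eps_k+3\gamma D^2/\rho^2 .
\end{align*}
As $\hat y^{k+1}=\eta^k+\gamma w^k$, this is \eqref{eq:tailhyp} with $e_k=2\eps_k+3\gamma D^2/\rho^2=O(D^2/\rho^2)$.
Next, \eqref{eq:opt}, \eqref{eq:radii}, and \eqref{eq:nu} give
\[
	-H_k\le\ip{p^N}\nu-\zeta\le\Bigl(\rho_N-\rho_k+\frac{\gamma D}\rho\Bigr)\frac D\rho
	=O\Bigl(\frac{(N-k)D}{\rho^3}+\frac{D^2}{\rho^2}\Bigr).
\]
Finally, $\tau_k=\gamma(N-k+1)$ and $\rho^2\le N-\ell\le5\rho^2$, so $\norm{a^\ell}=\norm{p^N-\hat y^\ell}/\tau_\ell=O(D/\rho)$.
Lemma~\ref{lem:tail} now yields
\[
	\norm{v^N}^2=O\Bigl(\frac{D^2}{\rho^2}+\frac{D(1+\log\rho)}{\rho^3}\Bigr)=O\Bigl(\frac{D^2}{\rho^2}\Bigr).
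\]
In other words, $\norm{v^N}\le M'(1+\max_{k\le N}\norm{v^k})/\rho_N$ for large $N$ and a constant $M'$.
Since $\rho_N\to\infty$, this first shows that $\{v^k\}$ is bounded, and then that $\norm{v^N}=O(1/\rho_N)$.
\end{proof}

\begin{corollary}\label{cor:safe}
For every null sequence $\{\eps_k\}$, there are radii $\{\rho_k\}$, depending only on $\{\eps_k\}$, such that all runs of Algorithm~\ref{alg:ALM} with constant penalty on feasible problems satisfying Assumption~\ref{ass:P} are asymptotically minimizing.
\end{corollary}
\begin{proof}
Put $\bar\eps_k\coloneqq\sup_{j\ge k}\eps_j+1/(k+1)$, $\rho_0^3\coloneqq1/\bar\eps_0$, and $\rho_{k+1}^3\coloneqq\min\{\rho_k^3+1,1/\bar\eps_{k+1}\}$.
These radii are nondecreasing and unbounded, and $\eps_k\rho_k^2\le\bar\eps_k^{1/3}$.
Hence, Theorem~\ref{thm:safe} applies.
\end{proof}

\section{An illustrative example}\label{sec:example}

Theorem~\ref{thm:schedules} already shows that \eqref{eq:Rock} is insufficient, since it permits sparse tolerances with $k\eps_k$ unbounded.
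The failure also occurs for simple semialgebraic data.

\begin{example}\label{ex:rock}
Consider \eqref{eq:test} with $h(s)\coloneqq\sqrt s$ and $\psi(r)\coloneqq1/(1+r)$, that is,
\[
	C=\Bigl\{z\in\R^3\ \Bigm|\ z_3\ge sz_1+rz_2-\frac1{1+r}\ \text{ whenever }r\ge0,\ s\ge r^2\Bigr\}.
\]
Here, $b(s)=\sqrt s/2$, and $h'(s)\le1$ for $s\ge1/4$.
Let $\mu_k\equiv1$ and $y^0\coloneqq(0,0,-1)$.
As shown after \eqref{eq:guler}, exact steps from any point of $P\times\{-1\}$ eventually give $q^k\in\Sigma$, and $q_1^k\to\infty$.
For $i=1,2,\dots$, take exact steps until $q^k\in\Sigma$ and $q_1^k\ge36\cdot4^i$.
Then take a bad step with $\eps_k\coloneqq4^{-i}$, followed by one exact step.
With $\eps_k\coloneqq0$ in all exact steps, we have $\sum_k\sqrt{\eps_k/\mu_k}=1$, so \eqref{eq:Rock} holds.

In exact steps, $x^k=(0,0,F_k)$ with $F_k\le0$, while $\liminf F_k\ge0$ by Theorem~\ref{thm:residual}.
Hence, $\{x^k\}$ is bounded and has exactly two accumulation points: the minimizer $0$ and the nonoptimal point $x^\dagger$. In particular,
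\[
	\liminf_{k\to\infty}\bigl(f(x^k)+g(z^k)\bigr)=\Phi^\star,\qquad
	\limsup_{k\to\infty}\bigl(f(x^k)+g(z^k)\bigr)=\Phi^\star+1 .
\]
The lower limit in the result of \cite[\S4.2]{DHM} for the irregular case thus cannot be replaced by the upper limit.
With the same penalty and tolerances, the safeguarded method of Corollary~\ref{cor:safe} has only optimal accumulation points.
\end{example}

\section{Final remarks and open questions}\label{sec:final}

For the classical ALM on fully convex problems, primal and dual convergence depend on different features of the errors.
Convergence of the multipliers is governed by the sum of the numbers $\eps_k/\mu_k$.
For primal optimality, it suffices that $\eps_k\to0$ and that $\mu_k\eps_k\norm{y^k}^2$ stays bounded.
Inserting the worst-case growth of the multipliers into this condition gives the exact thresholds for schedules fixed in advance, with or without Lagrange multipliers.

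Our necessity results concern the whole class of fully convex composite problems, and the test problems use a nonpolyhedral $g$.
For finitely many convex inequality constraints with Lipschitz gradients, weaker conditions might suffice.
Proposition~\ref{prop:last} does not use the monotonicity of $\{\mu_k\}$, but we have no characterization for nonmonotone penalties.
Finally, we do not know whether Theorem~\ref{thm:safe} remains true for radii of arbitrary growth or for safeguarding sets other than balls.

\end{document}
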